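# Superlinear Convergence of a Stabilized SQP Method: A Counterexample and a Short Proof Under a Range Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Gill, Kungurtsev and Robinson proposed a stabilized sequential quadratic programming (sSQP) method with a line search on a primal-dual augmented Lagrangian. Their local convergence theorem asserts a superlinear rate under second-order sufficient conditions, with no constraint qualification and no strict complementarity. This paper shows that the theorem is false in that generality. On a strictly convex quadratic program in three variables, all of its assumptions hold and the convergence is not even R-superlinear. The original proof implicitly uses one more assumption: the Jacobian columns of the weakly active variables must lie in the span of the columns of the free variables. With this range condition added, a short and self-contained proof gives convergence of the whole sequence, identification of the active set, acceptance of the unit step, and a Q-superlinear rate of explicit order. The condition follows from either strict complementarity or linear independence of the active-constraint gradients. It is also necessary for the method's local direction to be selected at all nearby points that are not KKT pairs.

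## 1. Introduction

Stabilized sequential quadratic programming methods are intended to retain fast local convergence when the constraints are degenerate. The problem considered here is

$$\text{(NP)}\qquad \min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0,$$

with smooth $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$. Let $g$ be the gradient of $f$ and $J$ the Jacobian of $c$. The gradient and Hessian of $f(x)-c(x)^Ty$ with respect to $x$ are written $z(x,y)=g(x)-J(x)^Ty$ and $H(x,y)$.

The sSQP iteration is due to Wright [12]. Its local theory was developed by Hager [8], Fernández and Solodov [3], and Izmailov and Solodov [11], and was recently extended to composite problems by Hang and Sarabi [10]. Wu, Wang and Hu [15] show that the primal iterates may fail to converge Q-superlinearly even when the primal-dual iterates converge quadratically. These results concern the iteration without a line search.

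Building on Gill and Robinson [7], Gill, Kungurtsev and Robinson [5] give a globally convergent sSQP method that needs only convex subproblems. The main result of their companion paper [6, Theorem 3.4] asserts that its primal-dual iterates converge superlinearly. The proof takes nine lemmas, three preliminary theorems and an appendix. It also draws on the global theory, an error bound, a perturbation theorem and the convergence theory of conventional sSQP. We know of no other proof.

The contributions of this paper are as follows.

(i) **The theorem of [6] cannot be proved as stated.** Theorem 4.1 gives a counterexample, and Section 4.2 locates the missing hypothesis, which is a range condition on the Jacobian (Assumption 3.4).

(ii) With that condition added, the full conclusion is proved, with Q-order $1+\gamma$, where $\gamma$ is the method's regularization exponent (Theorem 3.1). The second-order condition is needed at only one multiplier. The proof uses Taylor's theorem and two compactness arguments, and no result from the literature.

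The main simplification is that, under the range condition, the signs of the bound multipliers may be ignored in the KKT residual. One homogeneous inequality then bounds the current error, the step and the next error.

Several ingredients are adapted from earlier work. Lemma 3.1 is a variant of the standard error bound (see [9, 14]). The active-set estimate follows Facchinei, Fischer and Kanzow [2]. Lemma 3.2 uses the classical argument of Finsler and Debreu [1], with the weighted norm of [3] (see also [10, Proposition 3.2]). Splitting the dual step into range- and null-space parts follows Wright [12, 14], and the final summation of steps is as in Fischer [4].

Section 2 describes the algorithm, Section 3 proves the corrected theorem, and Section 4 shows that the correction is needed.

### 1.1. Notation

All norms are Euclidean, and $\min$, $|\cdot|$ and inequalities act componentwise on vectors. An index set used as a subscript selects components of a vector or columns of a Jacobian. Points and directions are written $v=(x,y)$ and $d=(p,q)$. The symbols $c$, $J$, $z$, $H$ and $r$ without arguments denote values at the current point. The relation $a=\Theta(b)$ means that $a=O(b)$ and $b=O(a)$.

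### 1.2. Background

A point $v^*=(x^*,y^*)$ is a KKT pair if $r(v^*)=0$, where

$$r(v)=\big\|\big(c(x),\ \min(x,z(v))\big)\big\|.$$

The function $r$ is locally Lipschitz. The multiplier set at $x^*$ is $\mathcal Y=\{y: r(x^*,y)=0\}$. A KKT pair divides the variables into free, strongly active and weakly active sets:

$$F=\{i:x_i^*>0\},\qquad A_+=\{i:z_i(v^*)>0\},\qquad A_0=\{i:x^*_i=z_i(v^*)=0\}.$$

Put $A=A_+\cup A_0$, $J^*=J(x^*)$ and $H^*=H(v^*)$.

## 2. The Primal-Dual Algorithm

This section records the rules of the algorithm of [6, Section 2] that are used below. The merit function is

$$M(v;y^E,\mu)=f(x)-c(x)^Ty^E+\frac1{2\mu}\|c(x)\|^2+\frac1{2\mu}\|c(x)+\mu(y-y^E)\|^2 .$$

Its Hessian is approximated by the symmetric matrix $B=B(v;\mu)$ whose quadratic form is

$$d^TBd=p^THp+\frac1\mu\big(\|Jp\|^2+\|Jp+\mu q\|^2\big).\tag{2.1}$$

The fixed parameters satisfy $\gamma,\beta,\epsilon_a\in(0,1)$, $\gamma_S\in(0,\frac12)$, $0<\lambda<\min(\gamma,1-\gamma)$ and $y_{\max}>0$. The iterates $v_k=(x_k,y_k)$, $k\ge1$, satisfy $x_k\ge0$. We write $r_k=r(v_k)$, and use $\mu_k$ for the regularization parameter called $\mu_k^R$ in [6]. As in the analysis of [6], the termination tests are omitted.

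### 2.1. Updating the parameters

The active set is estimated by

$$A_\epsilon(v,\mu)=\big\{i: x_i\le\min\big(\epsilon_a,\max(\mu,r(v)^\gamma)\big)\big\}.$$

Deleting these rows and columns from $B(v;\mu)$ gives its *free block*. Iteration $k$ computes a negative-curvature estimate $\xi_k\ge0$ and an associated direction $s_k$. Both are zero if the free block of $B(v_k;\mu_{k-1})$ is positive definite.

With $\omega_k=\max(\|\min(x_k,z(v_k))\|,\xi_k)$, progress is measured by

$$\phi_{V,k}=\|c(x_k)\|+\beta\omega_k,\qquad \phi_{O,k}=\beta\|c(x_k)\|+\omega_k .$$

If $\theta_k=\max(r_k,\xi_k)$, these definitions give

$$\phi_{V,k},\ \phi_{O,k}\in[\beta\theta_k,\ 2\theta_k].\tag{2.2}$$

The measures are compared with positive bounds $\phi_V^{\max}$ and $\phi_O^{\max}$. There are three cases.

* **V-O iterates.** The point $v_k$ is a V-iterate if $\phi_{V,k}\le\frac12\phi^{\max}_{V,k-1}$, and an O-iterate if $\phi_{O,k}\le\frac12\phi^{\max}_{O,k-1}$. In either case, the bound of a successful test is halved and $y^E_k=y_k$. Also, $\mu_k=\min(\mu_0,\theta_k^\gamma)$ if $\theta_k>0$, and $\mu_k=\frac12\mu_{k-1}$ otherwise. The set of these indices $k$ is denoted by $S$. The bounds change only on $S$.
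* **M-iterates.** If $k\notin S$, then $v_k$ is tested for approximate optimality in minimizing $M(\cdot\,;y^E_{k-1},\mu_{k-1})$ over $x\ge0$. An exact minimizer with $\xi_k=0$ always passes. If $v_k$ passes, then $y_k^E$ is $y_k$ truncated to $[-y_{\max},y_{\max}]^m$, and $0<\mu_k\le\frac12\mu_{k-1}$.
* **F-iterates.** Otherwise, $y_k^E=y_{k-1}^E$ and $\mu_k=\mu_{k-1}$.

**Lemma 2.1.** *If $S$ is infinite, then $\lim_{k\in S}\theta_k=0$ and $\lim_{k\to\infty}\mu_k=0$.*

*Proof.* At each $k\in S$ a bound is halved, and by (2.2) its new value is at least $\beta\theta_k$. Each of the two bounds can be halved only finitely often while staying above a given positive number. Hence $\theta_k\to0$ on $S$.

Given $\eta>0$, it follows that $\mu_k\le\max(\eta,\frac12\mu_{k-1})$ for large $k\in S$. As $\mu_k\le\mu_{k-1}$ for $k\notin S$, we have $\mu_k\le\eta$ for all large $k$. ∎

### 2.2. The local and global directions

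Here $M$ and $B$ are formed with $y_k^E$ and $\mu=\mu_k$, and derivatives are evaluated at $v=v_k$. Suppose that $k\in S$ and that the free block of $B$ is positive definite. The *local direction* is the unique minimizer of $\nabla M^Td+\frac12d^TBd$ subject to $[x+p]_{A_\epsilon}=0$.

As $y^E=y$, we have $\nabla M=(z+2J^Tc/\mu,\ c)$. The dual block of $\nabla M+Bd$ is $c+Jp+\mu q$. When this block vanishes, the primal block equals

$$\hat z=z+Hp-J^Tq .$$

The local direction is therefore the unique solution of

$$p_{A_\epsilon}=-x_{A_\epsilon},\qquad \hat z_i=0\quad(i\notin A_\epsilon),\qquad c+Jp+\mu q=0.\tag{2.3}$$

Multiplying $\nabla M+Bd=(\hat z,0)$ by $d^T$ gives

$$\nabla M^Td=-d^TBd-\hat z_{A_\epsilon}^Tx_{A_\epsilon}.\tag{2.4}$$

The local direction is selected as $d_k$ if

$$x+p\ge0,\qquad \hat z_i\ge-r^\lambda\quad(i\in A_\epsilon),\qquad\nabla M^Td<0.\tag{2.5}$$

In all other cases, including every $k\notin S$, the vector $d_k$ is the *global direction*. This minimizes $\nabla M^Td+\frac12d^T\widehat Bd$ subject to $x+p\ge0$, where $\widehat B$ is a positive-definite convexification of $B$. The choice $\widehat B=B$ is admissible when $B$ is positive definite.

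### 2.3. The line search

A backtracking search gives $v_{k+1}=v_k+\alpha_k(d_k+s_k)$. Suppose that $s_k=0$, and that either $k\in S$ or $B(v_k;\mu_{k-1})$ is positive definite. Then the search returns $\alpha_k=1$ whenever $d=d_k$ satisfies

$$M(v+d)-M(v)\le\gamma_S\nabla M^Td.\tag{2.6}$$

The search may also accept a step using a second penalty parameter. This option is not needed below.

## 3. Local Convergence

**Definition 3.1.** A KKT pair $v^*$ satisfies the *second-order sufficient conditions* (SOSC) if $p^TH^*p>0$ for every nonzero $p$ in

$$\mathcal C=\{p: J^*p=0,\ p_{A_+}=0,\ p_{A_0}\ge0\}.$$

Four assumptions are in force throughout this section.

**Assumption 3.1.** The second derivatives of $f$ and $c$ exist and are locally Lipschitz.

**Assumption 3.2.** There is an infinite set $S_*\subseteq S$ along which $v_k$ converges to a KKT pair $v^*$.

**Assumption 3.3.** The pair $v^*$ satisfies the SOSC.

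**Assumption 3.4 (range condition).** $\operatorname{range}(J^*_{A_0})\subseteq\operatorname{range}(J^*_F)$.

The first three follow from the assumptions of [6], where the SOSC are required on a compact neighborhood of $y^*$ in $\mathcal Y$. The fourth is the added hypothesis. It holds under strict complementarity ($A_0=\emptyset$), with no constraint qualification. It also holds whenever $\operatorname{rank}J_F^*=\operatorname{rank}J^*$, with no strict complementarity. In particular, it holds if the active-constraint gradients are linearly independent.

The analysis has three stages:

(a) two inequalities are derived from the SOSC;

(b) they are used to show that one local step reduces $r$ superlinearly and is accepted;

(c) an induction shows that such steps continue indefinitely.

Stages (a) and (b) concern an arbitrary point $v$ near $v^*$ with $x\ge0$. Their $O$ and $o$ estimates refer to the limit $v\to v^*$.

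Let $P$ be the orthogonal projector onto $\operatorname{range}(J_F^*)$, and define

$$\delta(v)=\big\|\big(x-x^*,\ P(y-y^*)\big)\big\|,\qquad \bar r(v)=\big\|\big(c,\ \min(x,|z|)\big)\big\|.$$

The residual $\bar r$ ignores the signs of $z$. Its first-order model at $v^*$ is

$$\Phi(u,w)=\big\|\big(J^*u,\ \zeta_F,\ u_{A_+},\ \min(u_{A_0},|\zeta_{A_0}|)\big)\big\|,\qquad\text{where }\zeta=H^*u-J^{*T}w .$$

**Lemma 3.1.** *There is a constant $C_0$ such that*

$$\|(u,Pw)\|\le C_0\,\Phi(u,w)\quad\text{for all }(u,w).\tag{3.1}$$

*Moreover, $r=\Theta(\delta)$, $\bar r=\Theta(\delta)$, and $z_i=O(\delta)$ for $i\notin A_+$.*

*Proof.* By the range condition, $P$ fixes every column of $J^*$ with index outside $A_+$. The corresponding components of $\zeta$ therefore depend on $w$ only through $Pw$. So it suffices to prove (3.1) on the subspace $w=Pw$.

Suppose that $\Phi(u,w)=0$ on this subspace. Then $u\in\mathcal C$ and $u_i\zeta_i=0$ for every $i$. Hence $u^TH^*u=u^T\zeta=0$, and the SOSC give $u=0$. Now $J_F^{*T}w=-\zeta_F=0$, so $w=Pw=0$. As $\Phi$ is continuous and positively homogeneous, (3.1) follows from compactness of the unit sphere.

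Next take $(u,w)=v-v^*$. Since $z$ is affine in $y$, expansion in $x$ alone gives

$$c=J^*u+o(\|u\|),\qquad z_i=\zeta_i+o(\|u\|)=O(\delta)\quad(i\notin A_+).$$

Near $v^*$ we have $x_i<z_i$ on $A_+$ and $|z_i|<x_i$ on $F$. It follows that $r=O(\delta)$ and $\bar r=\Phi(u,w)+o(\delta)$. Thus (3.1) gives $\delta=O(\bar r)$. Finally, $\bar r\le r$ because $x\ge0$. ∎

The second inequality bounds the curvature of the model. It does not use the range condition.

**Lemma 3.2.** *There are $\kappa,K>0$ such that, for $v$ near $v^*$, $0<\mu\le1/(2K)$, and every $d$ with $p_{A_0}\le0$,*

$$d^TBd+K\|p_{A_+}\|^2\ge\kappa\big(\|p\|^2+\mu\|q\|^2\big).\tag{3.2}$$

*In particular, $B$ is positive definite on the subspace $p_A=0$.*

*Proof.* Consider the compact set of unit vectors $p$ with $p_{A_0}\le0$. If $J^*p=0$ and $p_{A_+}=0$, then $-p\in\mathcal C$ and $p^TH^*p>0$. The relatively open subsets on which

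$$p^TH^*p+K\big(\|J^*p\|^2+\|p_{A_+}\|^2\big)>0$$

therefore increase with $K$ and cover the set. Hence one $K$ works on the whole set. By continuity, there is a $\kappa\in(0,\frac14]$ such that

$$p^THp+K\|Jp\|^2+K\|p_{A_+}\|^2\ge\kappa\|p\|^2$$

for $v$ near $v^*$ and $p_{A_0}\le0$. To obtain (3.2), use (2.1) with $1/\mu\ge K+1/(2\mu)$ and $\|Jp\|^2+\|Jp+\mu q\|^2\ge\frac12\mu^2\|q\|^2$. ∎

In the next two lemmas, $r=r(v)>0$, $\mu=r^\gamma$, $y^E=y$, and $d$ solves (2.3) with $A_\epsilon=A$. By Lemma 3.2, $d$ exists and is unique for $v$ near $v^*$. Note that both $\mu$ and $r/\mu$ tend to zero.

**Lemma 3.3.** *For $v$ near $v^*$, it holds that $x+p\ge0$ and*

$$\|d\|=\Theta(r),\qquad r(v+d)=O(\mu r),\qquad \hat z_{A_0}=O(\mu r).$$

*Proof.* By Lemma 3.1, the vectors $x-x^*$, $c$ and $z_F$ are $O(r)$. Since $H\to H^*$, $J\to J^*$ and $\mu\to0$, equations (2.3) show that $p_A$, $[H^*p-J^{*T}q]_F$ and $J^*p$ are all $O(r)+o(\|d\|)$. As $|\min(p_i,|\zeta_i|)|\le|p_i|$, inequality (3.1) gives

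$$\|(p,Pq)\|\le C_0\Phi(p,q)=O(r)+o(\|d\|).$$

For the remaining part of $q$, write

$$-\mu q=c+Jp=J^*(x+p-x^*)+O(r^2+r\|p\|).$$

The vector $x+p-x^*$ vanishes on $A$, so $I-P$ annihilates the first term on the right. Thus

$$\|(I-P)q\|=O(r/\mu)\,(r+\|p\|)=o(r+\|d\|).$$

Adding the two bounds gives $\|d\|=O(r)$. In particular, $v+d\to v^*$. Also $x+p\ge0$, because $[x+p]_A=0$ and $x_F^*>0$.

Taylor's theorem now gives

$$c(x+p)=-\mu q+O(r^2),\qquad z(v+d)=\hat z+O(r^2).$$

As $[x+p]_A=0$ and $\hat z_F=0$, it follows that $\bar r(v+d)=O(\mu r)$. By Lemma 3.1 at $v+d$, both $r(v+d)$ and $z_{A_0}(v+d)$ are $O(\mu r)$. Hence so is $\hat z_{A_0}$.

Finally, $r\le r(v+d)+O(\|d\|)=o(r)+O(\|d\|)$, which gives $r=O(\|d\|)$. ∎

**Lemma 3.4.** *For $v$ near $v^*$, the direction $d$ satisfies the selection conditions (2.5) and the unit-step condition (2.6).*

*Proof.* Since $\hat z\to z(v^*)$, we have $\hat z_{A_+}\ge Kx_{A_+}\ge0$ near $v^*$. Together with Lemma 3.3 and $\mu r=o(r^\lambda)$, this gives the first two conditions of (2.5). Put

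$$N=\|p\|^2+\mu\|q\|^2,\qquad D=d^TBd+\hat z_{A_+}^Tx_{A_+}.$$

Then $D\ge d^TBd$. As $p_A=-x_A\le0$ and $d\ne0$, inequality (3.2) gives $D\ge\kappa N>0$. Both $\|p\|$ and $\sqrt\mu\,\|d\|$ are at most $\sqrt N$, so Lemma 3.3 yields

$$\hat z_{A_0}^Tx_{A_0}=O(\mu\|d\|\,\|p\|)=O(\sqrt\mu\,N)=o(D).$$

The third condition of (2.5) now follows from (2.4):

$$\nabla M^Td=-D+o(D)<0.\tag{3.3}$$

The model $M(v)+\nabla M^Td+\frac12d^TBd$ is obtained from $M(v+d)$ by expanding $f-c^Ty$ to second order and linearizing $c$ inside the two squared norms. Let $h=c(x+p)-c-Jp=O(\|p\|^2)$. By (2.3), the vectors inside these norms are $h-\mu q$ and $h$, and their linearizations are $-\mu q$ and $0$. The error in the model is therefore

$$O(\|p\|^3)-q^Th+\|h\|^2/\mu=O(r+r^2/\mu)\,\|p\|^2=o(D).$$

Using (3.3) and $d^TBd\le D$, we obtain

$$M(v+d)-M(v)-\gamma_S\nabla M^Td\le-(\tfrac12-\gamma_S)D+o(D)<0 .\qquad∎$$

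It remains to apply these estimates to the iterates.

**Theorem 3.1.** *Under Assumptions 3.1–3.4, the following results hold.*

(i) *The whole sequence $\{v_k\}$ converges to $v^*$, with*

$$r_{k+1}=O(r_k^{1+\gamma}),\qquad\|v_{k+1}-v^*\|=O\big(\|v_k-v^*\|^{1+\gamma}\big).$$

(ii) *For all large $k$, the point $v_k$ is a V-iterate, $A_\epsilon(v_k,\mu_k)=A$, and $s_k=0$.*

(iii) *Either $v_k=v^*$ for all large $k$, or the local direction is selected with $\alpha_k=1$ for all large $k$.*

*Proof.* Let $U$ be a small ball centered at $v^*$. By Lemma 3.1, $x_A=O(r)$, so points of $U$ with $x\ge0$ satisfy $x_i\le\min(\epsilon_a,r^\gamma)$ for $i\in A$. The components of $x_F$ are bounded away from zero on $U$, and $\mu_k\to0$ by Lemma 2.1. Hence there is a $k_0$ such that, if $k\ge k_0$ and $v_k\in U$, then

$$A_\epsilon(v_k,\mu_{k-1})=A_\epsilon(v_k,\mu_k)=A,$$

and both free blocks are positive definite by Lemma 3.2. For such $k$ we have $\xi_k=0$ and $s_k=0$.

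Suppose in addition that $k\in S$. If $r_k>0$, then $\mu_k=r_k^\gamma$ and $y_k^E=y_k$. By Lemma 3.4, the local direction is selected and $\alpha_k=1$. By Lemma 3.3, there is a constant $C$ such that, for $U$ small enough,

$$\|v_{k+1}-v_k\|\le Cr_k,\qquad r_{k+1}\le Cr_k^{1+\gamma}\le\tfrac14\beta r_k.\tag{3.4}$$

If $r_k=0$, then $x_k=x^*$ and $\nabla M=(z,0)$ with $\min(x_k,z)=0$. Both subproblems then have the solution $d=0$. Thus $v_{k+1}=v_k$, and (3.4) holds again.

By Assumption 3.2, there is a $k_1\in S_*$ with $k_1\ge k_0$ such that $\|v_{k_1}-v^*\|+2Cr_{k_1}$ is less than the radius of $U$. We claim that $v_k\in U$ and $k\in S$ for every $k\ge k_1$.

Assume this for $k_1,\dots,k$. Summing (3.4) gives $\|v_{k+1}-v_{k_1}\|\le2Cr_{k_1}$, so $v_{k+1}\in U$ and $\xi_{k+1}=0$. Let $\phi$ be a measure, $\phi_V$ or $\phi_O$, whose test succeeded at iteration $k$. By (2.2) and (3.4),

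$$\phi_{k+1}\le2r_{k+1}\le\tfrac12\beta r_k\le\tfrac12\phi_k\le\tfrac14\phi^{\max}_{k-1}\le\tfrac12\phi^{\max}_k .$$

Thus $k+1\in S$, which proves the claim.

By (3.4), the steps are summable. The sequence therefore converges, and its limit is $v^*$ by Assumption 3.2. Moreover,

$$\|v_{k+1}-v^*\|\le C\sum_{j>k}r_j\le2Cr_{k+1}\le2C^2r_k^{1+\gamma}=O\big(\|v_k-v^*\|^{1+\gamma}\big).$$

This proves (i). Next, $\phi_{V,k}\le2r_k=O(4^{-k})$, whereas $\phi^{\max}_{V,k}\ge2^{-k}\phi^{\max}_{V,0}$. Hence the V-test succeeds for all large $k$, which completes (ii). If $r_k=0$ for some $k\ge k_1$, the sequence is constant from then on. Otherwise every step from $k_1$ on is a unit local step. This proves (iii). ∎

## 4. The Need for the Range Condition

### 4.1. A counterexample

Consider the problem

$$\min_{x\in\mathbb R^3}\ \tfrac12\big(x_1^2+x_2^2+(x_3-1)^2\big)\quad\text{subject to}\quad x_1-x_2=0,\quad x_3-1=0,\quad x\ge0.\tag{4.1}$$

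Here $x^*=(0,0,1)$, $H=I$, and

$$z=(x_1-y_1,\ x_2+y_1,\ x_3-1-y_2).$$

Thus $\mathcal Y=\{0\}$, and the SOSC hold on the whole multiplier set. Assumptions 3.1 and 3.3 of [6] are satisfied, the latter with the compact set $\Lambda(x^*)=\mathcal Y$. The range condition fails, because $A_0=\{1,2\}$ and $J_F^*=(0,1)^T$.

The merit function is quadratic with Hessian $B$, which is positive definite by (2.1). Hence $\xi_k=0$ and $s_k=0$ throughout. No convexification is needed, so we take $\widehat B=B$.

For any admissible parameter values, choose $\eta>0$ with $\eta\le\min(\epsilon_a,y_{\max})$ and $\eta^\gamma\le1-2\gamma_S$. Let $T$ be the set of points

$$x=(a,0,1+b),\quad y=(t,b),\qquad\text{with}\quad t,b>0,\quad a\in\{0,t\},\quad\|y\|\le\eta .$$

On $T$ we have $c=(a,b)$ and $\min(x,z)=(a-t,0,0)$. Therefore

$$r(v)=\|y\|\le\|v-v^*\|\le\sqrt2\,\|y\|.\tag{4.2}$$

**Theorem 4.1.** *Apply the algorithm to (4.1) with $\widehat B=B$, starting at any point of $T$ and with $y^E_0$ equal to the starting multiplier. Then $S$ is infinite and $v_k\to v^*$, so the assumptions of [6, Theorem 3.4] hold. However,*

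$$\limsup_{k\to\infty}\|v_k-v^*\|^{1/k}\ge\tfrac12 .$$

*The convergence is therefore neither R-superlinear nor Q-superlinear.*

*Proof.* We first compute one iteration. Assume that $v_k\in T$, $y^E_k>0$ and $\|y_k^E\|\le\eta$. Write $\mu=\mu_k$ and $\sigma=\mu/(1+\mu)$.

*Case 1: $k\in S$.* Here $\mu\le r^\gamma\le1-2\gamma_S$. The threshold defining $A_\epsilon$ is $\min(\epsilon_a,r^\gamma)$, which lies in $[r,1)$. As $a\le r$, we have $A_\epsilon=\{1,2\}$. Substitution in (2.3) shows that the local direction is given by

$$x+p=(0,0,1+\sigma b),\qquad y+q=(t,\sigma b),\qquad\hat z=(-t,t,0).\tag{4.3}$$

The first two conditions of (2.5) hold, since $t\le r\le r^\lambda$. Also $d\ne0$, since $b>0$.

The first components of $Jp$ and $Jp+\mu q$ both equal $-a$, so $d^TBd\ge2a^2/\mu$. As $ta=a^2$, identity (2.4) gives

$$\nabla M^Td=-d^TBd+a^2\le-(1-\tfrac12\mu)\,d^TBd<0.$$

Because $M$ is quadratic and $(1-\gamma_S)(1-\frac12\mu)\ge1-\gamma_S-\frac12\mu\ge\frac12$,

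$$M(v+d)-M(v)-\gamma_S\nabla M^Td=(1-\gamma_S)\nabla M^Td+\tfrac12d^TBd\le0.$$

Thus $v_{k+1}$ is the point in (4.3). **The first multiplier $t$ is unchanged.**

*Case 2: $k\notin S$.* The global direction leads to the exact minimizer of $M$ over $x\ge0$. Optimality gives $(\nabla M+Bd)^Td\le0$. Hence $M(v+d)-M(v)\le\frac12\nabla M^Td\le\gamma_S\nabla M^Td$, and the unit step is taken. If $y^E_k=(t^E,b^E)$, the minimizer is

$$x_{k+1}=(\sigma t^E,\ 0,\ 1+\sigma b^E),\qquad y_{k+1}=\sigma y_k^E.\tag{4.4}$$

Indeed, $c+\mu(y-y_k^E)=0$ at this point. The gradient of $M$ there is thus $(z,0)$ with $z=(0,\sigma t^E,0)$, and $\min(x,z)=0$.

In both cases, $v_{k+1}\in T$ and $\|y_{k+1}\|\le\|y^E_k\|$. As $\eta\le y_{\max}$, the next estimate $y^E_{k+1}$ is either $y_{k+1}$ or $y_k^E$. By induction, the two cases describe every iteration, and $\|y_k^E\|$ is nonincreasing.

Suppose that $S$ were finite. Each step (4.4) produces an exact minimizer, so all late iterates would be M-iterates, with $y_k^E=y_k$. Then (4.4) and $\mu_k\le\mu_0$ would give $r_k=\|y_k\|\to0$. As $\phi_V^{\max}$ would eventually be constant, the V-test would succeed again, a contradiction.

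Thus $S$ is infinite. By Lemma 2.1, $\|y^E_k\|=r_k\to0$ on $S$. Monotonicity of $\|y^E_k\|$ gives $y_k\to0$, and (4.2) gives $v_k\to v^*$.

The complement of $S$ is also infinite. Otherwise, by (4.3), the first multiplier would eventually be a positive constant. For every $k\notin S$ the V-test fails, so (4.2) and (2.2) give

$$2\|v_k-v^*\|\ge2r_k\ge\phi_{V,k}>\tfrac12\phi^{\max}_{V,k-1}\ge2^{-k}\phi^{\max}_{V,0}.$$

Taking $k$th roots completes the proof. ∎

### 4.2. The implicit hypothesis in the original proof

The local step treats the active bounds as equalities. The multiplier set of the resulting problem is the affine set

$$\mathcal Y_E=y^*+\operatorname{null}(J_F^{*T}),$$

which imposes no sign restriction on $z_A$. Lemma 3.7 of [6] applies a perturbation theorem to that problem, and so bounds the distance of the new multiplier to $\mathcal Y_E$. The bound is then used for the distance to a neighborhood of $y^*$ in $\mathcal Y$. In (4.1), $\mathcal Y_E$ is a line and $\mathcal Y$ is a point.

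The two sets agree near $y^*$ exactly when the range condition holds. To see this, let $w\in\operatorname{null}(J_F^{*T})$ be small. At $(x^*,y^*+w)$ we have

$$z_F=0,\qquad z_{A_+}>0,\qquad z_{A_0}=-J_{A_0}^{*T}w .$$

The last vector is nonnegative for both $w$ and $-w$ only if it is zero. Agreement is therefore equivalent to $\operatorname{null}(J_F^{*T})\subseteq\operatorname{null}(J_{A_0}^{*T})$, which is Assumption 3.4.

The induction in [6, Theorem 3.3] starts from a neighborhood of $v^*$ in which the local direction is selected at every V-O iterate. The next result shows that no weaker hypothesis secures this property for all nearby points.

**Proposition 4.1.** *Let Assumption 3.1 hold, and let $v^*$ be a KKT pair satisfying the SOSC. With $y^E=y$ and $\mu=r(v)^\gamma$, the following are equivalent.*

(i) *The range condition holds.*

(ii) *The local direction satisfies (2.5) at every $v$ near $v^*$ with $x\ge0$ and $r(v)>0$.*

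*Proof.* If (i) holds, then Lemma 3.1 gives $A_\epsilon=A$ near $v^*$, and Lemma 3.4 gives (ii). These lemmas do not involve the sequence of iterates.

If (i) fails, choose $w$ with $J_F^{*T}w=0$ and $[J^{*T}w]_i>0$ for some $i\in A_0$. Let $v=(x^*,y^*+tw)$ with $t>0$ small. Then $z_i<0$, so $r>0$. However, $A_\epsilon=A$, $x_A=0$, $z_F=0$ and $c=0$, so $d=0$ solves (2.3). This solution is unique by Lemma 3.2, and it violates the last condition of (2.5). ∎

## 5. Conclusions

The assumptions of [6] do not imply that its stabilized SQP method converges superlinearly. Local steps can be accepted repeatedly while a bound multiplier of the wrong sign is left unchanged. When the range condition is added, the whole sequence converges with Q-order at least $1+\gamma$. Unless the solution is reached in finitely many steps, every late step is then a unit local step. The proof rests on the two elementary inequalities (3.1) and (3.2).

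Two questions are not settled here. The first is whether the original assumptions alone imply convergence of the whole sequence, since the counterexample refutes only the rate. The second is how best to modify the algorithm so that the range condition can be dropped. A multiplier adjustment like that of Wright [13] is a natural candidate.
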